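\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Text}{T_{\mathrm{ext}}}

\title{\huge Extinction of Epidemic Processes under\\ Arbitrary Independent Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditions for eradicating a virus on a time--varying network are usually obtained from a mean field model and stated in terms of eigenvalues. For sparse networks of mobile agents, such conditions can fail at every fixed infection rate once the population is large. In this paper we analyze the exact $2^n$-state susceptible-infected-susceptible model. We prove that the disease dies out whenever the infection rate times the mean degree (taken to be at least one) is below an absolute constant times the healing rate. This holds for every population size and every law of independent motion, with no Markov, mixing, stationarity or speed assumption. The probability of infection decays faster than $1/t$, and the mean extinction time is at most linear in the number of initially infected agents. The exponent of the decay and the order of the condition are optimal, and the conclusion holds in cases where the mean field model remains endemic.
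\end{abstract}

\section{Introduction}

One of the oldest principles of mathematical epidemiology is that a disease dies out if a typical infected individual makes few infectious contacts before healing. For the susceptible-infected-susceptible (SIS) model with infection rate $\beta$, healing rate $\delta$ and mean degree $\kappa$, this suggests extinction when $\beta\kappa/\delta$ is small. On a network the principle is not obvious. Agents can be reinfected, so a rare crowd can hold the virus for a very long time, and a crowd that moves keeps meeting new agents.

In Ganesh, {\em et al.} \cite{GMT} and Van Mieghem, {\em et al.} \cite{VOK}, extinction on a static network is obtained from the spectral condition $\beta\lambda_1(A)<\delta$. In Par\'e, {\em et al.} \cite{PBN}, the exact $2^n$-state model and its $n$-intertwined mean field approximation are extended to time--varying networks. The disease free equilibrium (DFE) of the approximation is shown to be stable if $A(t)$ is symmetric and $\beta\sup_t\lambda_1(A(t))<\delta$. The same paper simulates agents that drift and reflect inside a box. It observes that its analytic bound is very conservative, and that the exact model can reach the DFE when the approximation does not. These observations are the starting point of the present work. In Ogura and Preciado \cite{OP}, networks with independently switching links are treated through the linearized model; at fixed mean degree the resulting condition deteriorates as $n$ grows.

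Results on the exact model that are uniform in $n$ and allow unbounded degrees have depended on the particular dynamics of the network. M\'enard and Singh \cite{MS} treat static random geometric graphs, and Bhamidi, {\em et al.} \cite{BNNS} treat static trees and random graphs with exponential degree tails. In Kesten and Sidoravicius \cite{KS} the agents are random walks. In Gracar \cite{Gr} they are Brownian motions, and extinction at low density is proved, even for instantaneous transmission, using the mixing of the motion. Markovian updating of links is studied in \cite{JLM,COSS}. In Baccelli and Ramesan \cite{BR}, a ``safe region'' $\beta\kappa<\delta$, valid at all speeds of a random waypoint motion, is derived from an unproved repulsion conjecture.

In this paper we prove that, up to an absolute constant, such a safe region exists for {\em all} independent motions. There are absolute constants $c,M>0$ with the following property. If the agents move independently, the weights are at most one, the mean degree is at most $\kappa$ at every place and time, $\kappa\ge1$, and $\beta\kappa\le c\delta$, then from every initial condition
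\[
Pr[\text{agent $i$ is infected at time $t$}]\le M\,(\delta t)^{-1-1/\ln\ln(\delta t)},\qquad \delta t\ge16 .
\]
The trajectories may be ballistic, periodic, bursty or discontinuous, and each agent may have its own law. The same theorem covers independent links with arbitrary correlations in time. For the drifting agents of \cite{PBN} at fixed density, it replaces the requirement $\beta/\delta<1/(n-1)$ by one that does not depend on $n$.

The difficulty is the following. A crowd of $k$ agents has probability roughly $\kappa^k/k!$ and holds the virus for a time of roughly $k!(\beta/\delta)^k$. This lifetime has a finite mean but no higher moment, and a moving crowd can cause infections in proportion to it. An estimate that loses any power of the lifetime is therefore useless. Moreover, without mixing, the same agents may form crowds again and again.

The paper is organized as follows. Section \ref{sec:model} introduces the model and the hypothesis on the network. Section \ref{sec:ext} proves the extinction theorem. Section \ref{sec:comp} applies it to mobile agents, compares the exact and mean field models, and shows in which respects the result is optimal. Section \ref{sec:con} concludes.

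\subsection{Notation}

The agents are $1,\dots,n$. We write $|S|$ for the size of a set, $y^+=\max\{y,0\}$, and $\lambda_1(A)$ for the largest eigenvalue of a symmetric matrix. The {\em odds} of an event of probability $p$ are $p/(1-p)$. For a tree $\tau$ we put $\pi(\tau)=\prod_v\deg_\tau(v)!$. In Section \ref{sec:ext}, constants implied by $O(\cdot)$ are absolute.

\section{The Virus Model}\label{sec:model}

Let $A(t)=[a_{ij}(t)]$ be a jointly measurable random process of symmetric matrices with $0\le a_{ij}(t)\le1$ and $a_{ii}(t)=0$. Given $A(\cdot)$, the {\em $2^n$-state model} is the Markov chain $X(t)\in\{0,1\}^n$ in which an infected agent heals at rate $\delta$ and a susceptible agent $i$ is infected at rate $\beta\sum_ja_{ij}(t)X_j(t)$. We identify $X(t)$ with the set of infected agents and let $\Text$ be the first time it is empty. Probabilities include the randomness of $A$. The {\em $n$-intertwined model} is
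\begin{equation}\label{eq:mf}
\dot p_i=(1-p_i)\beta\sum_ja_{ij}(t)p_j-\delta p_i .
\end{equation}

We use the graphical construction of Harris \cite{Ha}. Given $A$, each agent has {\em healing marks} at rate $\delta$ and each unordered pair has {\em contacts} at rate $\beta a_{ij}(t)$, all being independent Poisson processes. An {\em infection path} moves forward in time, may change agent at a contact, and meets no healing mark. We write $(o,0)\to(i,t)$ if such a path joins these points, and set
\[
g_{oi}(t)=Pr[(o,0)\to(i,t)] .
\]
Then $X_i(t)=1$ if and only if $(o,0)\to(i,t)$ for some $o\in X(0)$.

The only hypothesis on the network is the following.

\begin{definition}\label{def:sparse}
Let $\kappa\ge1$. The network is {\em $\kappa$-sparse} if, for every tree $\tau$ with $m\ge2$ vertices, every vertex $r$ of $\tau$, every agent $o$, and all times $(t_e)_{e\in\tau}$,
\begin{equation}\label{eq:sparse}
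\sum_{\varphi}E\Big[\prod_{e=uv\in\tau}a_{\varphi(u)\varphi(v)}(t_e)\Big]\le\kappa^{m-1}\pi(\tau),
\end{equation}
where $\varphi$ ranges over the injections from the vertices of $\tau$ to the agents with $\varphi(r)=o$.
\end{definition}

No pair of agents occurs twice in a product in \eqref{eq:sparse}, so the condition does not restrict how long or how often two agents meet.

\begin{lemma}\label{lem:sparse}
Suppose $a_{ij}(t)=F_{ij}(t,\omega_i,\omega_j,\omega_{ij})$ for $i<j$, where the $F_{ij}$ are measurable and the random elements $\omega_i,\omega_{ij}$ are all independent. Let $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $\sum_jE[a_{ij}(t)\mid\omega_i]\le\kappa$ for all $i,t$, then the network is $\kappa$-sparse.
\item[(b)] If there are $\xi_i=\xi_i(\omega_i)\ge0$ with $E[e^{\xi_i}]\le\gamma$ and $\sum_jE[a_{ij}(t)e^{\xi_j}\mid\omega_i]\le\kappa\xi_i$ for all $i,t$, then it is $\gamma\kappa$-sparse.
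\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar a_{ij}(t,\omega_i,\omega_j)=E[a_{ij}(t)\mid\omega_i,\omega_j]$ and $\bar a_{ii}=0$. For injective $\varphi$, the expectation in \eqref{eq:sparse} is the integral of the product of the $\bar a$'s, with one independent integration variable for each vertex of $\tau$. This integral is defined for every map $\varphi$, so we may drop injectivity. Root $\tau$ at $r$, and sum and integrate from the leaves inward. In case (a) each edge gives at most $\kappa$. In case (b) the $k$ children of a vertex leave at that vertex a factor $(\kappa\xi)^k\le\kappa^kk!\,e^{\xi}$. The factor $e^\xi$ is absorbed in the next step, and at the root it gives at most $\gamma$.
\end{proof}

\section{Extinction Analysis of the Time--Varying Model}\label{sec:ext}

We first discretize time. We then prune the space--time graph, one dyadic scale after another, so that anything that lasts long has a large weight at a typical {\em single} instant. A long infection path is thereby certified by a tree in which no agent appears twice, and such trees can be counted using \eqref{eq:sparse}. The idea of merging rare regions scale by scale is familiar from strong disorder renormalization \cite{HIV} and from \cite{MS}. The final count is in the spirit of cluster expansions \cite{KP}.

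Throughout this section $\eps=2^{-104}$. Until the proof of Theorem \ref{thm:main}, we assume that the network is $\kappa$-sparse, that
\begin{equation}\label{eq:norm}
\delta\ge1,\qquad \rho:=\beta\kappa\le1,
\end{equation}
and that the time horizon is $2^J$ for an integer $J\ge1$.

\subsection{Discretization}

For an integer $0\le s<2^J$, {\em slot} $s$ is the time interval $[s,s+1)$. Let $G_s$ be the graph of the pairs that have a contact in slot $s$, and let $G=(G_s)_s$. A {\em timed tree} is a tree whose edges $e$ carry slots $s_e$. If its vertices are agents, it is {\em present} when $e\in G_{s_e}$ for all $e$. Integrating \eqref{eq:sparse} over the slots gives, for every timed tree with $N$ vertices,
\begin{equation}\label{eq:present}
\sum_{\varphi\text{ injective},\ \varphi(r)=o}Pr[\varphi(\tau)\text{ is present}]\le\rho^{N-1}\pi(\tau).
\end{equation}

A {\em cell} is a connected component $C$ of some $G_s$, together with its slot. It is {\em open} if an infection path within $C$ runs from time $s$ to time $s+1$, and {\em closed} otherwise. Given $(A,G)$, the states of the cells are independent. Let $\st(C)$ be the number of spanning trees of $C$, and define $x(C)\ge2$ by
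\[
2^{x(C)}=\eps^{-1}\prod_{i\in C}10\,(1+\deg_{G_s}(i)).
\]

\begin{lemma}\label{lem:cell}
Given $(A,G)$, the odds that $C$ is open are at most $\eps2^{x(C)}$. Moreover,
\begin{equation}\label{eq:cell}
x(C)\le|C|\log_2(10|C|/\eps),\qquad 2^{x(C)}\le(80/\eps)^{|C|}\,\st(C).
\end{equation}
\end{lemma}
\begin{proof}
Condition also on the contact times, and let $n_i$ be the number of contacts of $i$ in the slot. For $u$ in the slot, let $\ell_i(u)$ be the time elapsed since the last of these contacts, or since the start of the slot if there was none. Fix $u$. If every $i\in C$ has a healing mark in $(u-\ell_i(u),u)$, then $C$ is closed. This has probability at least $\prod_i(1-e^{-1})\ell_i(u)$.

The contacts of $i$ cut the slot into $n_i+1$ gaps. Summing over their lengths $\ell$ gives
\[
\int\ln\ell_i(u)\,du=\sum(\ell\ln\ell-\ell)\ge-\ln(n_i+1)-1 .
\]
For a suitable $u$, the probability above is therefore at least $\prod_i(5(n_i+1))^{-1}$. This is a convex function of $(n_i)$. A Poisson variable of mean at most $1$, conditioned to be positive, has mean at most $2$, so $E[n_i\mid A,G]\le2\deg(i)$. By Jensen's inequality, $C$ is closed with probability at least $\prod_i(10(1+\deg(i)))^{-1}$, which proves the first claim.

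The first bound in \eqref{eq:cell} follows from $1+\deg(i)\le|C|$. The second is a crude form of known comparisons between spanning trees and degrees \cite{Ko}. The product $\prod_i(1+\deg(i))$ counts the maps that send each vertex to itself or to a neighbor. In each component of such a map, choose a root on the unique cycle and delete its arrow. Extend the resulting forest to a spanning tree. The map is determined by this tree, a subset of its edges, and, for each component of size $k$, the root and its image, for which there are $k^2\le4^k$ choices. Hence the product is at most $8^{|C|}\st(C)$.
\end{proof}

\subsection{Pruning}

Two cells are adjacent if they lie in consecutive slots and share an agent. For a set $\cH$ of cells and an interval $I$ of slots, $\cH|I$ is the graph induced by the cells of $\cH$ in $I$. A {\em dyadic interval of level $h$} is a set of slots $\{k2^h,\dots,(k+1)2^h-1\}$, and $I_h(s)$ is the one containing $s$.

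A {\em block of level $h$} of $\cH$ is a component of $\cH|I$, with $I$ dyadic of level $h$, that has cells in both the first and the last slot of $I$. Blocks of level $0$ are single cells. The {\em children} of a block of level $h\ge1$ are the blocks of level $h-1$ that it contains. A path across $I$ contains a path across each half of $I$, so there is at least one child over each half.

\begin{lemma}\label{lem:prune}
On an enlarged probability space there is a random set $\cH$ of cells, containing all open cells, with marks $b(\Gamma)\in\{0,1\}$ on its blocks of positive level, such that the following hold.
\begin{enumerate}
\item[(a)] The numbers defined recursively from the $x(C)$ by
\[
x(\Gamma)=b(\Gamma)-1+\frac12\sum_{\Gamma'\text{ child of }\Gamma}x(\Gamma')
\]
are all at least $2$.
\item[(b)] Given $(A,G)$, fix cells $C_i$ and integers $h_i\ge0$. Let $\mathcal E$ be the event that, for all $i$ and $1\le h\le h_i$, the cell $C_i$ lies in a level $h$ block $\Gamma_{i,h}$ of $\cH$, and that these blocks are all distinct. Then
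\[
E\Big[1_{\mathcal E}\,2^{100\sum_{i,h}b(\Gamma_{i,h})}\;\Big|\;A,G\Big]\le1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a set $Z$ {\em cuts} a block $\Gamma$ if $\Gamma\setminus Z$ contains no path from the first slot of $\Gamma$ to its last. We construct sets $\cH_0\supset\dots\supset\cH_J$ adapted to a filtration $(\cF_h)$. Each level $h$ block $\Gamma$ of $\cH_h$ will have an $\cF_h$-measurable value $x(\Gamma)\ge2$ and a set $Z(\Gamma)\subset\Gamma$ of closed cells. We call $\Gamma$ {\em alive} if $Z(\Gamma)=\emptyset$, and maintain two properties.
\begin{enumerate}
\item[(i)] For each $h'\le h$, the set $Z(\Gamma)$ cuts every level $h'$ block of $\cH_{h'}$ that it intersects.
\item[(ii)] Given $\cF_h$, the sets $Z(\Gamma)$ of level $h$ are independent, and the odds that $\Gamma$ is alive are at most $\eps2^{x(\Gamma)}$.
\end{enumerate}
To start, let $\cH_0$ consist of all cells and let $\cF_0$ be generated by $(A,G)$. Put $Z(C)=\{C\}$ if $C$ is closed and $Z(C)=\emptyset$ otherwise. Lemma \ref{lem:cell} gives (ii).

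At stage $h\ge1$, call the level $h$ blocks of $\cH_{h-1}$ {\em candidates}. If a candidate $\Gamma$ has an alive child over each half, put $Z(\Gamma)=\emptyset$. Otherwise take the earliest half with no alive child, and let $Z(\Gamma)$ be the union of the sets $Z(\Gamma')$ of the children over that half. This union cuts $\Gamma$, and it inherits (i) for $h'<h$. Distinct candidates have no common child, so their sets are independent given $\cF_{h-1}$.

Let $x_1,x_2\ge2$ be the sums of $x$ over the children in the two halves, and put $x'=(x_1+x_2)/2-1\ge1$. We have $(1+\eps u)(1+\eps v)\le1+\eps uv$ for $u,v\ge4$. Hence the odds $w_k$ that half $k$ has an alive child satisfy $w_k\le\eps2^{x_k}$, and the odds that $\Gamma$ is alive are
\begin{equation}\label{eq:odds}
\frac{w_1w_2}{1+w_1+w_2}\le\min\Big\{\tfrac12\sqrt{w_1w_2},\,w_1w_2\Big\}\le\min\big\{\eps2^{x'},\ \eps^24^{x'+1}\big\}.
\end{equation}
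If $x'\ge2$, keep $\Gamma$, with $b(\Gamma)=0$ and $x(\Gamma)=x'$. If $x'<2$, we {\em test} $\Gamma$. It passes if it is alive or if an independent coin of success probability $8\eps$ succeeds. By \eqref{eq:odds}, it passes with probability at most $64\eps^2+8\eps\le2^{-100}$. If it passes, keep it, with $b(\Gamma)=1$ and $x(\Gamma)=x'+1$. Given that it passed, the odds that it is alive are at most $\eps^24^{x'+1}/(8\eps)\le\eps2^{x(\Gamma)}$. If it fails, delete the cells of $Z(\Gamma)$.

These deletions define $\cH_h$, whose level $h$ blocks are exactly the kept candidates. Let $\cF_h$ be generated by $\cF_{h-1}$, the pass or fail outcomes, and the deleted sets. Each new piece of information concerns a single candidate, so (ii) is preserved.

Put $\cH=\cH_J$. Only closed cells were deleted. A level $h$ block of $\cH$ lies in a level $h$ block $\Gamma$ of $\cH_h$. By (i), a later deletion intersecting $\Gamma$ would have cut it. Hence the two blocks coincide, and so do their children. This proves (a).

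For (b), consider the distinct stage $h$ candidates that are tested and contain some $C_i$ with $h_i\ge h$. Let $Y_h$ be the product over them of $2^{100}1_{\{\text{pass}\}}$. Then $E[Y_h\mid\cF_{h-1}]\le1$, and on $\mathcal E$ the variable in (b) equals $Y_1\cdots Y_J$.
\end{proof}

From now on, all blocks are blocks of $\cH$.

\subsection{Slices}

For a block $\Gamma$ and a slot $s$ of its interval, define $y_s(C)=x(C)$ at level $0$, and otherwise
\[
y_s(\Gamma)=b(\Gamma)-1+\sum_{\Gamma'}y_s(\Gamma')^+,
\]
where the sum is over the children whose interval contains $s$. By induction, the average of $y_s(\Gamma)$ over $s$ is at least $x(\Gamma)\ge2$. Using fresh independent randomness, we choose
\begin{itemize}
\item for each block $\Gamma$, a slot $s(\Gamma)$, with probabilities proportional to $y_s(\Gamma)^+$;
\item for each cell, a uniformly distributed spanning tree.
\end{itemize}

Let $\Gamma$ have level $j$ and let $y_s(\Gamma)>0$. The {\em skeleton} of $\Gamma$ at $s$ is the rooted tree of blocks obtained by starting from $\Gamma$ and repeatedly including the children over $s$ with $y_s>0$. Since $b-1\le0$, all its leaves are cells in slot $s$. For $\Gamma'$ in the skeleton, let $\sigma(\Gamma')$ be the number of agents in the leaves of the subtree rooted at $\Gamma'$, plus the number of blocks with mark $1$ in that subtree.

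We split the skeleton into chains by joining each block of positive level to a child with largest $\sigma$, breaking ties by a fixed rule. This is the heavy path decomposition of \cite{ST}. Chain $i$ ends in a cell $C_i$ and starts at some level $h_i$, where $h_1=j$ and $h_i<j$ for $i\ge2$. The list
\[
R=\big(s;\,(C_1,h_1),\dots,(C_k,h_k)\big)
\]
is the {\em slice} of $\Gamma$ at $s$. When no slot is mentioned, skeleton and slice are taken at $s(\Gamma)$.

Any list of this form, with disjoint nonempty sets of agents $C_i$ and $j=h_1>h_2,\dots,h_k\ge0$, is a {\em record of level $j$}. The order of the entries is immaterial. Its weight is
\begin{equation}\label{eq:wR}
w(R)=2^{-j}\prod_{i=1}^k2^{-h_i}(h_i+2)^{-12}K^{|C_i|},\qquad K=2^{99}\,\frac{80}{\eps}\Big(\frac{12}{\eps}\Big)^{12}.
\end{equation}
We also put $\theta_0=1$ and $\theta_j=\exp\big(-2j/\log_2(10j/\eps)\big)$ for $j\ge1$.

\begin{lemma}\label{lem:slice}
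Let $\Gamma$ have level $j$, let $y_s(\Gamma)>0$, and let $R$ be the slice at $s$. If the skeleton at $s$ has $b$ blocks with mark $1$, then the probability of choosing $s(\Gamma)=s$ is at most
\[
\theta_j\,2^{100b}\,w(R)\prod_i\st(C_i).
\]
\end{lemma}
\begin{proof}
Let $m=\sum_i|C_i|$ and $\sigma=\sigma(\Gamma)=m+b$. The skeleton has $\sum_ih_i$ blocks of positive level, so $y_s(\Gamma)=b+\sum_i(x(C_i)-h_i)$. By \eqref{eq:cell}, the probability in question is at most
\begin{equation}\label{eq:choice}
2^{-j}y_s(\Gamma)\le2^{-j}2^{y_s(\Gamma)}\le2^{-j}2^b(80/\eps)^m\prod_i2^{-h_i}\st(C_i).
\end{equation}
The same formula for $y_s$ holds for the subtree of any level $h$ block $\Gamma'$ of the skeleton. That subtree has at least $h$ blocks of positive level, and $y_s(\Gamma')>0$. By \eqref{eq:cell},
\begin{equation}\label{eq:size}
h\le\sigma(\Gamma')\log_2\big(10\sigma(\Gamma')/\eps\big).
\end{equation}
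For $\Gamma'=\Gamma$ and $j\ge1$ this gives $\sigma\ge j/\log_2(10j/\eps)$. Hence, for all $j$,
\begin{equation}\label{eq:gain1}
1\le2^{3\sigma}\theta_j .
\end{equation}

Let $\sigma_i$ be the value of $\sigma$ at the top of chain $i$. By \eqref{eq:size}, $h_i+2\le12\sigma_i^2/\eps$. If one top lies strictly below another, its value is at most half as large. The tops with $2^r\le\sigma_i<2^{r+1}$ therefore have disjoint subtrees, and there are at most $2^{-r}\sigma$ of them. Thus $\sum_i\log_2\sigma_i\le\sum_{r\ge0}(r+1)2^{-r}\sigma=4\sigma$. Since $k\le m$,
\begin{equation}\label{eq:gain2}
1\le(12/\eps)^{12m}\,2^{96\sigma}\prod_i(h_i+2)^{-12}.
\end{equation}
Multiplying \eqref{eq:choice}, \eqref{eq:gain1} and \eqref{eq:gain2} proves the lemma.
\end{proof}

\subsection{Diagrams}

The cells of a slice are disjoint, but they still have to be connected to each other without using any agent twice. We now define the trees that do this.

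An {\em object} is a timed tree $\tau$ together with a set of records. Its weight is $w=\pi(\tau)\prod_Rw(R)$. A {\em link} is an object with two distinguishable leaves, its {\em ends}, which are placeholders; its other vertices, if any, are agents. To {\em glue} links and pieces (timed trees, possibly with records) that have pairwise disjoint sets of agents, we identify every end with a vertex of a piece or an agent of another link, so that the result is a tree. All records are retained. Counting vertices minus edges shows that the number of pieces exceeds the number of links by one.

A {\em window of rank $h\ge1$} is a union of two adjacent dyadic intervals of level $h-1$. In particular, $I_h(s)$ is a window of rank $h$. For $h\ge2$, a window of rank $h$ contains four dyadic intervals of level $h-2$ and three windows of rank $h-1$.

\begin{definition}\label{def:obj}
Basic links and traps are defined recursively as follows. A {\em link in} a window $I$ means a basic link of some window contained in $I$.
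\begin{enumerate}
\item[(1)] A {\em basic link} of a window $I$ of rank $1$ is a path between the two ends, with slots in $I$ and no records.
\item[(2)] A {\em basic link} of a window $I$ of rank $h\ge2$ is glued from two single vertices, $p-1\ge1$ traps of level $h-2$ over dyadic intervals in $I$, and $p$ links in windows of rank $h-1$ contained in $I$. The two single vertices must be leaves of the result, and they are its ends.
\item[(3)] A {\em trap of level $j$} over a dyadic interval $I$ of level $j$ has a main record $(s;(C_i,h_i)_{i\le k})$ of level $j$, with $s\in I$. It is glued from a tree on each $C_i$, with all slots equal to $s$, and one link in $I_{h_i+1}(s)$ for each $i\ge2$. This link is said to have {\em stage} $h_i+1$. Each link is attached only to the sets $C_i$ and to links of the same or a lower stage.
\end{enumerate}
\end{definition}

These classes are invariant under relabeling agents and exchanging ends. An object is {\em realized} if
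\begin{itemize}
\item its timed tree is present;
\item each of its records is the slice of a block, and the tree on each $C_i$ is the chosen spanning tree of that cell;
\item the skeletons of these blocks are pairwise disjoint as sets of blocks.
\end{itemize}
A set of cells {\em meets} a set of agents if one of the cells contains one of the agents. A realized object is {\em inside} a set $\Gamma$ of cells if each of its agents meets $\Gamma$ and the blocks of its records are subsets of $\Gamma$. It {\em avoids} a set $S$ of agents if it has no agent in $S$ and no block of its records meets $S$.

Every block of a skeleton contains a cell of the slice. Consequently, if one realized object avoids the agents of another, their skeletons are disjoint. In the constructions below, each new object avoids all agents in use, so the third requirement is always preserved.

\begin{lemma}\label{lem:exist}
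The following statements hold.
\begin{enumerate}
\item[(T$_h$)] For $h\ge0$, every block of level $h$ has a realized trap of level $h$ inside it.
\item[(L$_h$)] For $h\ge1$, let $I$ be a window of rank $h$, let $I'\subset I$ be an interval, and let $\Gamma$ be a component of $\cH|I'$ that meets each of two disjoint sets of agents $U$ and $W$. Then there is a link in $I$ which, with its ends placed at suitable agents of $U$ and of $W$, is realized, is inside $\Gamma$, and avoids $U\cup W$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction in the order T$_0$, L$_1$, T$_1$, L$_2,\dots$.

{\em Joining.} Suppose that disjoint pieces are given. A {\em task} is a pair of agents from different pieces, both meeting a component to which an already proved statement (L) applies. Suppose that some tasks form a tree on the pieces. We replace them one at a time by links. Throughout, the pieces (each contracted to a point), the inserted links and the remaining tasks form a tree. Deleting the next task splits all agents in use into two sets, and both meet the component of that task. Statement (L) gives a link between the two sets that avoids all agents in use. Inserting it restores a tree.

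{\em Proof of (T$_h$).} Take as pieces the cells $C_i$ of the slice of the block, with their chosen spanning trees. For $i\ge2$, the parent of the top of chain $i$ is a block over $I_{h_i+1}(s)$. It belongs to a chain $i'$ with $h_{i'}>h_i$, and it contains both $C_i$ and $C_{i'}$. This gives tasks that form a tree on the pieces. Joining them in order of increasing $h_i$ gives the trap. For $h=0$ there are no tasks.

{\em Proof of (L$_1$).} A path of cells in $\Gamma$ gives a walk from $U$ to $W$ in the union of the graphs $G_s$, $s\in I$, through agents that meet $\Gamma$. A shortest such walk is the required link.

{\em Proof of (L$_h$), $h\ge2$.} Start with the pieces $U$ and $W$. As long as some level $h-2$ block contained in $\Gamma$ meets no piece, add as a new piece the trap that (T$_{h-2}$) provides inside it. When this stops, every such block meets a piece.

Take a path in $\Gamma$ from a cell meeting $U$ to a cell meeting $W$; if it has only one cell, list that cell twice. Call a cell of the path an {\em anchor} if it is the first, the last, or lies in a level $h-2$ block contained in $\Gamma$. Assign $U$ to the first anchor, $W$ to the last, and to each other anchor a piece met by its block.

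The stretch from one anchor to the next cannot visit three dyadic intervals of level $h-2$. Otherwise part of its interior would cross the middle interval and hence lie in a level $h-2$ block contained in $\Gamma$. The stretch therefore lies in a window $I''\subset I$ of rank $h-1$. Together with the blocks used at its two anchors, it lies in one component of $\cH|(I'\cap I'')$, and this component is a subset of $\Gamma$. Thus the pieces of consecutive anchors are equal or are joined by a task for (L$_{h-1}$). Extract a self-avoiding sequence of pieces and tasks from $U$ to $W$, discard the other pieces, and apply the joining procedure.

In the resulting tree, with $U$ and $W$ contracted, keep only the path from $U$ to $W$ and the subtrees hanging from its interior vertices. Every trap, and the set of agents of every link, is connected and disjoint from $U\cup W$. Hence each trap and each link is kept entirely or not at all. Now $U$ and $W$ are leaves. If no trap is kept, exactly one link is kept, and it is a link in $I$. Otherwise we have a basic link of $I$.
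\end{proof}

\begin{definition}\label{def:diagram}
A {\em diagram} is glued from one trap of level $J$ and, for each $(s,h)$ in some subset of $\{0,2^J-1\}\times\{0,\dots,J\}$, the following pair:
\begin{itemize}
\item for $h\ge1$, a trap over $I_{h-1}(s)$ and a link in $I_h(s)$;
\item for $h=0$, a single agent and a link in $I_1(s)$.
\end{itemize}
Two of its vertices, possibly equal, are designated as {\em source} and {\em target}.
\end{definition}

\begin{lemma}\label{lem:witness}
If $(o,0)\to(i,2^J)$, then almost surely some diagram with source $o$ and target $i$ is realized. Moreover, every diagram $\mathcal D$ with timed tree $\tau$ satisfies
\begin{equation}\label{eq:real}
Pr[\mathcal D\text{ is realized}]\le\theta_J\,\frac{w(\mathcal D)}{\pi(\tau)}\,Pr[\tau\text{ is present}].
\end{equation}
\end{lemma}
\begin{proof}
The infection path gives a path of open cells, one in each slot, and these cells lie in $\cH$. Its first cell therefore lies in nested blocks $\Gamma_0\subset\dots\subset\Gamma_J$ over the intervals $I_h(0)$. Start with a trap inside $\Gamma_J$. Let $W$ be the set of agents in use, and let $h$ be the least level such that $\Gamma_h$ meets $W$. If $h\ge1$, take a trap inside $\Gamma_{h-1}$. It avoids $W$, and we join it to $W$ by applying (L$_h$) to $\Gamma_h$. The least level has now decreased, and we repeat. When $h=0$ and $o\notin W$, we join $\{o\}$ to $W$ by (L$_1$). We then continue in the same way with the last cell and the agent $i$. This proves the first claim.

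For \eqref{eq:real}, condition on $A$, $G$, $\cH$ and the marks. For $\mathcal D$ to be realized, $\tau$ must be present, each record must be the slice at its stated slot of the block it determines, and the corresponding skeletons must be disjoint. These requirements are decided by the conditioning. They imply the event $\mathcal E$ of Lemma \ref{lem:prune}(b) for the list of all pairs $(C_i,h_i)$ in all records. It remains to choose the stated slots and spanning trees. These choices concern distinct blocks and distinct cells, so they are independent. By Lemma \ref{lem:slice}, their probability is at most $\theta_J2^{100b}\prod_Rw(R)$, where $b$ counts the blocks with mark $1$ in all the skeletons. Lemma \ref{lem:prune}(b) now gives \eqref{eq:real}.
\end{proof}

\subsection{Counting}

The {\em generating function} of a class of objects is $\sum_N\frac{z^N}{N!}\sum w$, where the inner sum is over the objects with agent set $\{1,\dots,N\}$. Ends of links are not counted in $N$. Ordered lists of objects on disjoint agent sets correspond to products of generating functions.

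\begin{lemma}\label{lem:count}
There is an absolute constant $\rho_0>0$ such that the generating function of diagrams satisfies $\mathsf F(\rho_0)=O(2^{-J})$.
\end{lemma}
\begin{proof}
{\em The cost of gluing.} Fix a list of pieces and $p$ links that are to form a tree on $N'$ vertices, and attach the $2p$ ends one by one. Attaching an end to $v$ multiplies $\pi$ by one plus the current degree of $v$. These factors sum to at most $3N'$ whenever the configuration can be completed to a tree. The total weight of all gluings is therefore at most $(3N')^{2p}$ times the product of the weights of the parts. If the $p$ links come from one class and $q$ of the pieces from another, every result arises from at least $p!\,q!$ ordered lists with attachments. We will use, for $a>0$,
\begin{equation}\label{eq:glue}
\frac{(3N')^{2p}}{(p!)^2}\le\Big(\frac9{a^2}\Big)^pe^{2aN'} .
\end{equation}
For a small $z_0>0$, put $z_h=z_{h-1}e^{-2/h^2}$. Then $z_h\ge z_*:=z_0e^{-4}$ for all $h$.

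{\em Links.} Let $\mathsf N_h$ and $\mathsf L_h$ be the generating functions of the basic links of, and the links in, a window of rank $h$. Let $\mathsf T_j$ be that of the traps over a dyadic interval of level $j$. They do not depend on the position of the window or interval. Directly from the definitions,
\begin{equation}\label{eq:L}
\mathsf N_1(z)=\frac2{1-4z},\qquad\mathsf L_h\le\sum_{k=1}^h2^{h-k+1}\mathsf N_k .
\end{equation}
For $h\ge2$, apply \eqref{eq:glue} with $N'=N+2$, $q=p-1$ and $a=h^{-2}$. Each link has three possible windows and each trap has four possible intervals, so
\begin{equation}\label{eq:N}
\mathsf N_h(z_h)\le e\sum_{p\ge2}p\,\big(27h^4\,\mathsf L_{h-1}(z_{h-1})\big)^p\big(4\,\mathsf T_{h-2}(z_{h-1})\big)^{p-1}.
\end{equation}

{\em Traps.} Put $\eta_h=2^{-h}(h+2)^{-10}$ and fix a slot $s$. A {\em $0$-cluster} is a tree $\tau$ on a set $C$, with all slots equal to $s$, together with an integer $u\ge0$. Its weight is $\pi(\tau)K^{|C|}(u+2)^{-2}$. An {\em $h$-cluster} is glued from $p\ge0$ links in $I_h(s)$, each with an additional factor $\eta_{h-1}$, and $p+1$ pieces that are $(h-1)$-clusters. As for objects, its weight is $\pi$ of the glued tree times the remaining factors of the parts. Let $\mathsf B_h$ be the generating function of $h$-clusters.

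By the restriction on stages, deleting from a trap the links of stage above $h$ leaves a forest of $h$-clusters, in which $C_i$ carries the integer $h_i$. In particular, a trap of level $j$ is a $j$-cluster. By \eqref{eq:wR}, its weight is $2^{-j}\eta_j$ times its cluster weight. Summing over the $2^j$ values of $s$ gives
\begin{equation}\label{eq:T}
\mathsf T_j\le\eta_j\mathsf B_j .
\end{equation}
For $m\ge2$ there are $(m-2)!/\prod_v(d_v-1)!$ trees on $m$ labeled vertices with degrees $(d_v)$. There are at most $4^m$ degree sequences, and $\prod_vd_v\le2^m$. Hence $\sum_\tau\pi(\tau)\le8^mm!$, and
\[
\mu:=\mathsf B_0(z_0)\le\sum_{m\ge1}(8Kz_0)^m
\]
is as small as we wish. By \eqref{eq:glue} with $N'=N$, $q=p+1$ and $a=(h+1)^{-2}$,
\begin{equation}\label{eq:B}
\mathsf B_h(z_{h+1})\le\mathsf B_{h-1}(z_h)\sum_{p\ge0}\big(9(h+1)^4\eta_{h-1}\,\mathsf L_h(z_h)\,\mathsf B_{h-1}(z_h)\big)^p .
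\end{equation}

{\em Induction.} We claim that, for a sufficiently small absolute $z_0$,
\begin{equation}\label{eq:ind}
\mathsf L_h(z_h)\le2^{h+2}\quad(h\ge1),\qquad\mathsf B_h(z_{h+1})\le2\mu\quad(h\ge0).
\end{equation}
The bound on $\mathsf B_0$ is clear. Suppose \eqref{eq:ind} holds below $h$. For $2\le k\le h$, \eqref{eq:T} gives $\mathsf T_{k-2}(z_{k-1})\le8\mu2^{-k}k^{-10}$, so by \eqref{eq:N},
\[
\mathsf N_k(z_k)\le54e\,k^42^k\sum_{p\ge2}p\,(1728\mu k^{-6})^{p-1}=O(\mu2^kk^{-2}).
\]
Then \eqref{eq:L} gives $2^{-h}\mathsf L_h(z_h)\le\mathsf N_1(z_0)+O(\mu)\le4$. Iterating \eqref{eq:B} now gives
\[
\mathsf B_h(z_{h+1})\le\mu\prod_{k\ge1}\big(1-144\mu(k+1)^{-6}\big)^{-1}\le2\mu .
\]
This proves \eqref{eq:ind}.

{\em Diagrams.} At $z_*$, the pair of index $(s,h)$ in Definition \ref{def:diagram} has generating function at most $16\mu(h+1)^{-10}$ if $h\ge1$, and at most $8z_*$ if $h=0$. Both are at most $(h+1)^{-10}$. In a diagram with $N$ agents, attaching the link of this pair costs at most
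\[
(3N)^2\le9(h+1)^4e^{2N/(h+1)^2}.
\]
The product of these exponentials over all $(s,h)$ is at most $e^{7N}$. Choosing source and target costs $N^2\le e^N$. With $\rho_0=z_*e^{-8}$ we obtain
\[
\mathsf F(\rho_0)\le\mathsf T_J(z_*)\prod_{h\ge0}\big(1+9(h+1)^{-6}\big)^2=O(2^{-J}).\qedhere
\]
\end{proof}

\subsection{The Extinction Theorem}

Let $\psi(u)=1$ for $0\le u<16$ and $\psi(u)=u^{-1-1/\ln\ln u}$ for $u\ge16$. Note that $\int_0^\infty\psi(u)\,du<\infty$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,M>0$ such that, if the network is $\kappa$-sparse and
\[
\beta\kappa\le c\,\delta ,
\]
then the $2^n$-state model satisfies the following for all $n$ and $t\ge0$.
\begin{enumerate}
\item[(a)] From every initial condition, $Pr[X_i(t)=1]\le M\psi(\delta t)$ for every agent $i$.
\item[(b)] From every deterministic initial set $S$,
\[
E|X(t)|\le M|S|\,\psi(\delta t),\qquad E[\Text]\le E\int_0^\infty|X(t)|\,dt\le\frac{M|S|}{\delta}.
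\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c=\min\{\rho_0/2,1/64\}$. By the graphical construction, it suffices to show that $\sum_ig_{oi}(t)$ and $\sum_og_{oi}(t)$ are both $O(\psi(\delta t))$.

Suppose $\delta t<16$. An infection path yields a self-avoiding path of agents in which consecutive agents have a contact in $[0,t]$. By \eqref{eq:sparse}, both sums are at most $\sum_{m\ge0}(2\beta\kappa t)^m\le2$.

Suppose $\delta t\ge16$. Choose $J$ with $2^J\le\delta t<2^{J+1}$, and rescale time so that $t=2^J$. This preserves $\delta t$, $\beta/\delta$ and $\kappa$-sparsity. Now $1\le\delta<2$ and $\rho=\beta\kappa\le2c\le\rho_0$, so \eqref{eq:norm} holds. A diagram with $N$ agents arises from exactly $N!$ pairs consisting of a diagram on $\{1,\dots,N\}$ and an injection into the agents. We sum \eqref{eq:real} over the diagrams with source $o$, and apply \eqref{eq:present} with the source as root. By Lemmas \ref{lem:witness} and \ref{lem:count},
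\[
\sum_ig_{oi}(t)\le\theta_J\frac{\mathsf F(\rho)}{\rho}\le\theta_J\frac{\mathsf F(\rho_0)}{\rho_0}=O(\theta_J2^{-J}).
\]
The second inequality holds because $\mathsf F$ has nonnegative coefficients and no constant term. Taking the target as root gives the same bound for $\sum_og_{oi}(t)$. Finally, $-\ln\theta_J\sim2\ln(\delta t)/\ln\ln(\delta t)$ as $\delta t\to\infty$, so $\theta_J2^{-J}=O(\psi(\delta t))$.
\end{proof}

\begin{remark}
The process is monotone in its rates. The theorem therefore also covers directed networks and heterogeneous viruses, with $\beta=\max_i\beta_i$ and $\delta=\min_i\delta_i$, provided the weights $\max\{a_{ij},a_{ji}\}$ form a $\kappa$-sparse network.
\end{remark}

\section{Comparisons and Extensions}\label{sec:comp}

\subsection{Mobile Agents and Switching Links}

Let agent $i$ have a jointly measurable trajectory $z_i(t)\in\mathbb R^d$. For $i\neq j$, let $a_{ij}(t)=f(z_i(t)-z_j(t))$, where $f$ is even and $0\le f\le1$.

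\begin{corollary}\label{cor:mobile}
Suppose the trajectories are independent and, at every time, the probability densities of $z_1(t),\dots,z_n(t)$ sum to at most $\nu$. Then Theorem \ref{thm:main} applies with $\kappa=\max\{1,\nu\int f\}$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:sparse}(a) with $\omega_i=z_i(\cdot)$.
\end{proof}

Independence cannot simply be dropped. If all agents share one uniformly distributed position, the density bound holds, but the network is complete.

\begin{corollary}\label{cor:poisson}
Start agents at the points of a Poisson process of intensity $\nu$ on $\mathbb R^d$, and add one infected agent at the origin. Let their displacements be independent copies of an arbitrary measurable process, and define $X(t)$ by finite infection paths. If $\beta(1+\nu\int f)\le c\delta$, then $E|X(t)|\le M\psi(\delta t)$, and the disease dies out almost surely.
\end{corollary}
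\begin{proof}
The agents starting in a fixed ball form a Poisson process of some finite mean $m$. This is the total variation limit, as $n\to\infty$, of $n$ independent agents, each present with probability $m/n$; absent agents are given zero weights. Their densities sum to at most $\nu$ at every time, and the added agent contributes at most $1$ to any degree. Lemma \ref{lem:sparse}(a) and Theorem \ref{thm:main} apply. The bound passes to the limit in $n$ by Fatou's lemma, and then to the whole space by monotone convergence.
\end{proof}

For the random waypoint model of \cite{BR}, this gives an unconditional safe region that depends on neither the jump rate nor the jump law.

\begin{corollary}\label{cor:links}
Suppose the processes $a_{ij}(\cdot)$, $i<j$, are independent. Then Theorem \ref{thm:main} applies with $\kappa=\max\{1,\sup_{i,t}\sum_jE[a_{ij}(t)]\}$.
\end{corollary}
\begin{proof}
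Apply Lemma \ref{lem:sparse}(a) with constant $\omega_i$ and $\omega_{ij}=a_{ij}(\cdot)$.
\end{proof}

Thus the averaged network certifies extinction, whatever the law of the contact durations.

\subsection{Comparison: Piecewise Constant Drift}

Consider the model simulated in \cite{PBN}. The agents move at constant velocities in a cube of side $l$ and reflect at its faces, and $f(z)=e^{-\|z\|^2}1_{\{\|z\|<r\}}$. We take the initial positions independent and uniform, and the initial velocities arbitrary and deterministic. Each coordinate of $z_i(t)$ is obtained from free motion by a folding map with slopes $\pm1$, which is at most two-to-one on an interval of length $l$. Hence $z_i(t)$ has density at most $(2/l)^d$, and Corollary \ref{cor:mobile} gives extinction when
\begin{equation}\label{eq:drift}
\frac\beta\delta\le\frac{c}{\max\{1,(2\sqrt\pi)^d\,n/l^d\}} .
\end{equation}
In contrast, if the $nd$ velocity components are rationally independent, Kronecker's theorem shows that all agents come arbitrarily close together at some time. Then $\sup_t\lambda_1(A(t))=n-1$, and Theorem 1 of \cite{PBN} requires $\beta/\delta<1/(n-1)$.

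The next result shows that no stability analysis of \eqref{eq:mf} can give \eqref{eq:drift}, and that the exponent $-1$ in $\psi$ cannot be lowered.

\begin{theorem}\label{thm:sharp}
In this model, fix $d$, $r$, $\beta,\delta>0$ and the density $n/l^d$. Let the initial velocities take values in a fixed finite set, and let all agents be initially infected. For every $\alpha>0$, the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] The solution of \eqref{eq:mf} satisfies $\max_ip_i(t)\ge1/2$ for all $t\ge0$.
\item[(b)] The $2^n$-state model satisfies $\Text\ge n^{1-\alpha}$.
\end{enumerate}
Under \eqref{eq:drift}, however, $E[\Text]\le Mn/\delta$.
\end{theorem}
\begin{proof}
A fixed fraction of the agents share one initial velocity. Divide the box into $\Theta(n)$ equal cubes of diameter less than $\min\{r,1\}$. The maximum load of $\Theta(n)$ balls in $\Theta(n)$ equally likely bins is $(1+o(1))\ln n/\ln\ln n$ with probability tending to one \cite{Go}. So some cube contains $k\sim\ln n/\ln\ln n$ of these agents. Folding does not increase distances, so the weights among these $k$ agents are at least $1/e$ at all times.

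If $p_j\ge1/2$ throughout this group and $p_i=1/2$ for one of its members, then $\dot p_i\ge\beta(k-1)/(4e)-\delta/2$. This is positive for large $n$, which proves (a).

The number of infected members of the group dominates a birth and death chain on $\{0,\dots,k\}$, started at $k$, with birth rates $(\beta/e)j(k-j)$ and death rates $\delta j$. The chain leaves $k$ at rate $\delta k$. By the gambler's ruin formula, it then hits $0$ before returning to $k$ with probability at most $(e\delta/\beta)^{k-1}/(k-1)!=n^{-1+o(1)}$. It therefore hits $0$ by time $n^{1-\alpha}$ with probability at most $n^{-\alpha+o(1)}$. This proves (b). The last claim is Theorem \ref{thm:main}(b).
\end{proof}

\subsection{Order of the Threshold}

When the mean degree is large compared with $\ln n$, no independent motion eradicates the disease quickly once $\beta\kappa/\delta$ exceeds an absolute constant.

\begin{theorem}\label{thm:converse}
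Let the weights have the form in Lemma \ref{lem:sparse}, with $\sum_jE[a_{ij}(t)\mid\omega_i]\ge\kappa\ge4$ for all $i,t$. Suppose $\beta\kappa\ge8\delta$ and all agents are initially infected. With $m=\lfloor\kappa/4\rfloor$,
\[
Pr[\Text\le t]\le2^{-m}+\delta t\,\big(m2^{-m}+ne^{-\kappa/8}\big).
\]
\end{theorem}
\begin{proof}
Call a time good if $\sum_ja_{ij}(t)\ge\kappa/2$ for all $i$. Given $\omega_i$, the terms of this sum are independent. By Chernoff's bound, a fixed time fails to be good with probability at most $ne^{-\kappa/8}$.

Consider the Lyapunov function $V(X)=2^{-\min\{|X|,m\}}$. At a good time with $|X|=k<m$, infections occur at rate at least $\beta k(\kappa/2-k)\ge2\delta k$, so the drift of $V$ is nonpositive. For $k\ge m$ the drift is at most $\delta m2^{-m}$, and at any time it is at most $\delta$. Integrating the expected drift and using $V(\emptyset)=1$ gives the bound.
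\end{proof}

If the mean degrees are of order $\kappa$ and $\kappa/\ln n\to\infty$, the transition from at most linear to superpolynomial extinction time thus occurs at $\beta/\delta$ of order $1/\kappa$, for every independent motion.

\section{Conclusion}\label{sec:con}

We have shown that the exact SIS model on a time--varying network dies out whenever $\beta\kappa/\delta$ is below an absolute constant. The only hypothesis is a first moment bound on trees, which holds for all independent motions of bounded density and all independently switching links of bounded mean degree. For drifting agents, this proves a separation of the kind observed in the simulations of \cite{PBN}: the exact model can die out in at most linear time while its mean field approximation stays endemic forever.

The constant $c$ produced by the proof is very small, and no attempt was made to optimize it. The complete graph shows that it cannot exceed $1$, and its best value is open. It also remains open whether a converse like Theorem \ref{thm:converse} holds for arbitrary motion in dimension $d\ge2$ at large but bounded mean degree, and what happens when agents change their motion in response to the infection.

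\end{document}
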